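\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Short proofs of the diagonal dominance criteria for interpolation with $L$-splines of order $4$ with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolation with natural $L$-splines, where $L$ has order $4$ and constant coefficients, leads to a linear system with a tridiagonal matrix $R$. Kounchev, Render and Tsachev proved that $R$ is diagonally dominant with factor $\frac12$ on every partition when the exponents of $L$ are $(a,-a,-b,b)$ with $a,b\geq0$. We derive this theorem, without case distinctions, from the fact that a convex function lies below its chords. We also give a short proof of their estimate with factor $\frac12+\varepsilon$ on sufficiently fine partitions, here for arbitrary complex exponents. In the first case, and in the second for $\varepsilon<\frac12$, the spline with $n$ knots can be computed in $O(n)$ operations.
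\end{abstract}

\section{Introduction}

Cubic splines are widely used for interpolation and smoothing because they can be computed from banded linear systems, at a cost proportional to the number of knots, see \cite{deBoor}, \cite{GS}. In some applications the cubic pieces have to be replaced by solutions of another differential equation of order $4$. Classical examples are the splines in tension \cite{Schweikert}, \cite{Pruess}; others arise from polysplines \cite{Kbook}. A fast algorithm for the operator $(d^2/dt^2-\xi^2)^2$, with $\xi$ real, was given in \cite{KRT20}. Kounchev, Render and Tsachev \cite{KRT23} then treated general operators with constant coefficients, and gave criteria for the underlying matrix to be strictly diagonally dominant. The purpose of this note is to simplify the proofs of these criteria.

We first fix the setting. For a vector of \emph{exponents} $\Lambda=(\lambda_0,\lambda_1,\lambda_2,\lambda_3)\in\mathbb{C}^4$ put
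\[
L_1=\Bigl(\frac{d}{dt}-\lambda_0\Bigr)\Bigl(\frac{d}{dt}-\lambda_1\Bigr),\qquad
L_2=\Bigl(\frac{d}{dt}-\lambda_2\Bigr)\Bigl(\frac{d}{dt}-\lambda_3\Bigr),\qquad L=L_2L_1 .
\]
Let $t_1<\dots<t_n$ be knots, with $n\geq3$, and let $h_j=t_{j+1}-t_j$.

\begin{definition}
A function $g\in C^2[t_1,t_n]$ is a \textbf{natural $L$-spline} if $Lg=0$ on each interval $(t_j,t_{j+1})$ and $L_1g(t_1)=L_1g(t_n)=0$.
\end{definition}

The \emph{fundamental functions} $u$, $v$, $\Phi$ of $L_1$, $L_2$, $L$ are the solutions of $L_1u=0$, $L_2v=0$, $L\Phi=0$ with
\[
u(0)=v(0)=\Phi(0)=\Phi'(0)=\Phi''(0)=0,\qquad u'(0)=v'(0)=\Phi'''(0)=1 .
\]
In \cite{KRT23} they are called $\Phi_{(\lambda_0,\lambda_1)}$, $\Phi_{(\lambda_2,\lambda_3)}$ and $\Phi_{(\lambda_0,\dots,\lambda_3)}$. The matrices below are defined under the following assumption.

\begin{condition}\label{cond}
For $j=1,\dots,n-1$ we have $u(h_j)v(h_j)\neq0$.
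\end{condition}

It holds for every partition if the exponents are real, and for every sufficiently fine partition in general. As in \cite{KRT23}, define
\begin{equation}\label{rhosigma}
\rho_0=\Phi'u-\Phi u',\qquad \rho=\frac{\rho_0}{uv},\qquad \sigma=\frac{\Phi}{uv},
\end{equation}
and let $R$ be the tridiagonal matrix, with rows and columns numbered $2,\dots,n-1$, given by
\begin{equation}\label{R}
R_{j,j-1}=-\sigma(-h_{j-1}),\qquad R_{j,j}=\rho(h_{j-1})-\rho(-h_j),\qquad R_{j,j+1}=\sigma(h_j).
\end{equation}
The numbers $R_{2,1}$ and $R_{n-1,n}$ lie outside the matrix. We define them by (\ref{R}) as well; this only strengthens the estimates below.

The paper is organized as follows. Section 2 contains the two identities on which the proofs rest. In Section 3 we show that interpolation amounts to solving a system with matrix $R$. In Section 4 we prove that, for any $\Lambda\in\mathbb{C}^4$ and $\varepsilon>0$,
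\[
|R_{j,j-1}|+|R_{j,j+1}|\leq\Bigl(\frac12+\varepsilon\Bigr)|R_{j,j}|
\]
on all sufficiently fine partitions. This is Theorem 17 of \cite{KRT23} (we use the numbering of the arXiv version), without its hypothesis that $(\lambda_0,\lambda_1)$ and $(\lambda_2,\lambda_3)$ are conjugation invariant. In Section 5 we prove the main estimate, Theorem 24 of \cite{KRT23}: for $\Lambda=(a,-a,-b,b)$ with $a,b\geq0$,
\[
R_{j,j-1}+R_{j,j+1}\leq\frac12R_{j,j}
\]
on every partition. That section ends with two further examples from \cite{KRT23}.

The proof of the main estimate in \cite{KRT23} separates several cases and quotes \cite{KRT20} for $a=b>0$. For $a\neq b$ it shows that $\sigma/\rho$ decreases on $(0,\infty)$. This requires closed formulas for $\Phi$ and $\rho_0$, the second order Taylor expansion of the quotient, and a count of the zeros of an exponential polynomial with up to eight frequencies. The recent paper \cite{KRST} on clamped splines also takes the inequality $\sigma\leq\frac12\rho$ from \cite{KRT20}. We do not study the quotient. Instead we compare the derivatives $\Phi'$ and $\rho_0'$, and the whole comparison is the single display (\ref{key}).

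Several ingredients are not new. The convolution formula in Section 2 is Duhamel's principle. The equation for $\rho_0$ is part of Theorem 28 of \cite{KRT23}, where it is applied to questions of sign and parity. Section 3 condenses the corresponding section of \cite{KRT23}, and the reduction of dominance to a comparison of $\sigma$ and $\rho$ is Theorem 14 there. For the related use of diagonal dominance in error estimates see \cite{KR}. None of these results is assumed below.

\section{The fundamental functions}

With $c=(\lambda_1-\lambda_0)/2$ we have
\begin{equation}\label{u}
u(x)=e^{(\lambda_0+\lambda_1)x/2}\,\frac{\sinh cx}{c},
\end{equation}
where the fraction means $x$ if $c=0$. The same formula with $\lambda_2,\lambda_3$ gives $v$. In particular, the zero sets of $u$ and $v$ are symmetric about $0$, so (\ref{R}) makes sense under Condition \ref{cond}.

\begin{proposition}\label{identities}
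For every $\Lambda\in\mathbb{C}^4$ we have $L_1\Phi=v$ and
\begin{align}
\Phi(x)&=\int_0^xu(x-t)v(t)\,dt,\label{conv}\\
\rho_0'-(\lambda_0+\lambda_1)\rho_0&=uv.\label{wronski}
\end{align}
\end{proposition}

\begin{proof}
Let $w$ be the integral in (\ref{conv}). Since $u(0)=0$ and $u'(0)=1$,
\[
w'(x)=\int_0^xu'(x-t)v(t)\,dt,\qquad w''(x)=v(x)+\int_0^xu''(x-t)v(t)\,dt .
\]
Hence $L_1w=v$ and $Lw=0$. Moreover $w$ has the same initial values as $\Phi$, so $w=\Phi$. Finally, $\rho_0'=\Phi''u-\Phi u''$, so the left side of (\ref{wronski}) equals $uL_1\Phi-\Phi L_1u=uv$.
\end{proof}

\section{The matrix $R$ and the linear system}

\begin{proposition}\label{local}
Let $s,t\in\mathbb{R}$ and $x=t-s$, and suppose that $u(x)v(x)\neq0$. There is exactly one solution of $Lf=0$ with prescribed values $f(t)$, $L_1f(t)$, $f(s)$, $L_1f(s)$, and it satisfies
\begin{equation}\label{slope}
f'(t)=\frac{u'(x)}{u(x)}f(t)+\rho(x)L_1f(t)+\frac{f(s)}{u(-x)}-\sigma(-x)L_1f(s).
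\end{equation}
\end{proposition}

\begin{proof}
Using $L_1u=0$ and $L_1\Phi=v$, we tabulate four solutions:
\[
\begin{array}{c|cccc|c}
f & f(t) & L_1f(t) & f(s) & L_1f(s) & f'(t)\\ \hline
u(\cdot-s) & u(x) & 0 & 0 & 0 & u'(x)\\
\Phi(\cdot-s) & \Phi(x) & v(x) & 0 & 0 & \Phi'(x)\\
u(\cdot-t) & 0 & 0 & u(-x) & 0 & 1\\
\Phi(\cdot-t) & 0 & 0 & \Phi(-x) & v(-x) & 0
\end{array}
\]
The middle block is triangular with non-zero diagonal. So these functions are a basis of the four-dimensional solution space, and the first claim follows. By (\ref{rhosigma}), each row satisfies (\ref{slope}), and linearity gives the second claim.
\end{proof}

Let $Q$ be the $n\times(n-2)$ matrix whose column $j$, for $j=2,\dots,n-1$, vanishes except for the entries
\[
q_{j-1,j}=-\frac{1}{u(-h_{j-1})},\qquad
q_{j,j}=\frac{u'(-h_j)}{u(-h_j)}-\frac{u'(h_{j-1})}{u(h_{j-1})},\qquad
q_{j+1,j}=\frac{1}{u(h_j)} .
\]

\begin{theorem}\label{system}
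Assume Condition \ref{cond}, and let $\mathbf{g}=(g_1,\dots,g_n)^T$ and $\gamma=(\gamma_2,\dots,\gamma_{n-1})^T$. A natural $L$-spline $g$ with $g(t_j)=g_j$ for all $j$ and $L_1g(t_j)=\gamma_j$ for $1<j<n$ exists if and only if
\[
R\gamma=Q^T\mathbf{g}.
\]
It is then unique.
\end{theorem}

\begin{proof}
Put $\gamma_1=\gamma_n=0$. By Proposition \ref{local} the data determine each piece of $g$. The resulting functions $g$ and $L_1g$ have no jumps, so $g\in C^2$ exactly when $g'$ has no jumps. Applying (\ref{slope}) at $t=t_j$, with $s=t_{j-1}$ and with $s=t_{j+1}$, and subtracting gives
\[
g'(t_j-0)-g'(t_j+0)=(R\gamma)_j-(Q^T\mathbf{g})_j ,
\]
which proves the theorem.
\end{proof}

\begin{corollary}\label{fast}
If Condition \ref{cond} holds and $|R_{j,j-1}|+|R_{j,j+1}|<|R_{j,j}|$ for all $j$, then any data $\mathbf{g}$ have a unique interpolating natural $L$-spline. It can be computed with $O(n)$ arithmetic operations and evaluations of $u,u',v,\Phi,\Phi'$.
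\end{corollary}

\begin{proof}
Gaussian elimination on $R$ has the pivots $d_2=R_{2,2}$ and $d_j=R_{j,j}-R_{j,j-1}R_{j-1,j}/d_{j-1}$. By induction $|d_j|>|R_{j,j+1}|$, so no pivot vanishes, and $\gamma$ is found in $O(n)$ steps. Each piece of the spline then comes from the triangular system in the proof of Proposition \ref{local}.
\end{proof}

\section{Diagonal dominance for general exponents}

\begin{theorem}\label{general}
For every $\Lambda\in\mathbb{C}^4$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If all $h_j\leq\delta$, then Condition \ref{cond} holds, and for $j=2,\dots,n-1$ we have $R_{j,j}\neq0$ and
\[
|R_{j,j-1}|+|R_{j,j+1}|\leq\Bigl(\frac12+\varepsilon\Bigr)|R_{j,j}| .
\]
The same is true with $R_{j-1,j}=\sigma(h_{j-1})$ in place of $R_{j,j-1}$.
\end{theorem}

\begin{proof}
As $x\to0$, the initial conditions give
\[
u(x)v(x)=x^2+O(x^3),\qquad \Phi(x)=\frac{x^3}{6}+O(x^4),\qquad \rho_0(x)=\frac{x^3}{2}-\frac{x^3}{6}+O(x^4).
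\]
Thus Condition \ref{cond} holds for small $\delta$, and $\sigma(x)=x/6+O(x^2)$, $\rho(x)=x/3+O(x^2)$. By (\ref{R}),
\[
|R_{j,j-1}|+|R_{j,j+1}|=\Bigl(\frac16+O(\delta)\Bigr)(h_{j-1}+h_j),\qquad
R_{j,j}=\Bigl(\frac13+O(\delta)\Bigr)(h_{j-1}+h_j),
\]
with constants depending only on $\Lambda$. The first formula also holds with $R_{j-1,j}$ in place of $R_{j,j-1}$. It remains to take $\delta$ small.
\end{proof}

For $\varepsilon<\frac12$, Corollary \ref{fast} therefore applies to these partitions.

\section{Diagonal dominance for special exponents}

We come to the main theorem.

\begin{theorem}\label{main}
Let $\Lambda=(a,-a,-b,b)$ with $a,b\geq0$. For every partition and $j=2,\dots,n-1$, the three numbers in (\ref{R}) are positive and
\[
R_{j,j-1}+R_{j,j+1}\leq\frac12R_{j,j}.
\]
\end{theorem}

\begin{proof}
By (\ref{u}), the functions $u$ and $v$ are odd, and on $[0,\infty)$ they are strictly increasing and convex. Hence they lie below their chords: for $x>0$ and $0\leq t\leq x$,
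\[
u(t)\leq\frac tx\,u(x),\qquad v(t)\leq\frac tx\,v(x).
\]
Differentiate (\ref{conv}), use the bound for $v$, integrate by parts, and use the bound for $u$:
\begin{equation}\label{key}
\begin{split}
\Phi'(x)=\int_0^xu'(x-t)v(t)\,dt&\leq\frac{v(x)}{x}\int_0^xu'(x-t)\,t\,dt\\
&=\frac{v(x)}{x}\int_0^xu(t)\,dt\leq\frac12u(x)v(x).
\end{split}
\end{equation}
Since $\lambda_0+\lambda_1=0$, equation (\ref{wronski}) says that $uv=\rho_0'$. Thus $0<\Phi'\leq\frac12\rho_0'$ on $(0,\infty)$. Integrating from $0$ and dividing by $uv$, we get $0<\sigma\leq\frac12\rho$ on $(0,\infty)$. By (\ref{conv}) the function $\Phi$ is odd, and so are $\sigma$ and $\rho$. Therefore
\[
R_{j,j-1}+R_{j,j+1}=\sigma(h_{j-1})+\sigma(h_j)\leq\frac12\bigl(\rho(h_{j-1})+\rho(h_j)\bigr)=\frac12R_{j,j},
\]
and all terms are positive.
\end{proof}

\medskip
For these exponents Corollary \ref{fast} applies to every partition. Unless $a=b=0$, one of the two inequalities in (\ref{key}) is strict, and then so is the estimate in the theorem. The proof of Theorem \ref{general} shows that the factor $\frac12$ cannot be lowered for any $a,b$.

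Comparing derivatives also settles the two remaining criteria of \cite{KRT23}, Propositions 26 and 27 there. They are not needed for the results above. For the first one, the argument in \cite{KRT23} ends with an appeal to a graph.

\begin{proposition}
Let $\Lambda=(0,b,0,-b)$ with real $b\neq0$. For every partition the numbers in (\ref{R}) are positive and $R_{j,j-1}+R_{j,j+1}<R_{j,j}$.
\end{proposition}

\begin{proof}
Here $\Phi(x)=(\sinh bx-bx)/b^3$ and $u(x)v(x)=2(\cosh bx-1)/b^2=2\Phi'(x)$. So $\sigma$ is odd, and positive on $(0,\infty)$. By (\ref{wronski}), for $x\neq0$,
\[
(\rho_0-\Phi)'-b(\rho_0-\Phi)=\Phi'+b\Phi=\frac{e^{bx}-1-bx}{b^2}>0 .
\]
Thus $e^{-bx}(\rho_0-\Phi)$ is strictly increasing and vanishes at $0$, so $\rho-\sigma$ has the sign of $x$. It follows that $\rho(h_{j-1})>R_{j,j-1}>0$ and $-\rho(-h_j)>R_{j,j+1}>0$. Adding these gives the claim.
\end{proof}

\begin{proposition}
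Let $\Lambda=(0,0,-i\beta,i\beta)$ with $\beta>0$, and suppose that $\beta h_j\leq\delta<\pi$ for all $j$. Then the numbers in (\ref{R}) are positive and
\[
R_{j,j-1}+R_{j,j+1}\leq M(\delta)R_{j,j}<R_{j,j},\qquad\text{where }M(y)=\frac{y-\sin y}{\sin y-y\cos y}.
\]
\end{proposition}

\begin{proof}
Here $u(x)=x$, $v(x)=(\sin\beta x)/\beta$ and $\Phi(x)=(\beta x-\sin\beta x)/\beta^3$. So $\sigma$ and $\rho$ are odd, and on $(0,\pi/\beta)$ we have $\sigma>0$ and $\sigma(x)/\rho(x)=M(\beta x)$. Now
\[
M(y)=\frac{\int_0^y(1-\cos t)\,dt}{\int_0^yt\sin t\,dt}
\]
is the mean over $(0,y)$ of the function $\tan(t/2)/t$ with the weight $t\sin t$. This function is positive and, by the convexity of the tangent, strictly increasing on $(0,\pi)$. Hence $M$ is positive and strictly increasing on $(0,\pi]$, and $M(\pi)=1$. So $0<\sigma(h_j)\leq M(\delta)\rho(h_j)$ with $M(\delta)<1$, and we conclude as in Theorem \ref{main}.
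\end{proof}

\medskip
If $\beta h_j=\pi$ for some $j$, then Condition \ref{cond} fails and (\ref{R}) is undefined. The last proposition thus covers every partition with steps at most $\pi/\beta$ for which $R$ is defined.

\end{document}
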